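\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Tr}{Tr}

\title{Consistency of the Last Iterate of Constant Step-Size Online SGD\\
for Two-Layer Neural Networks Beyond the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

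\begin{abstract}
We study the last iterate of online stochastic gradient descent (SGD) with a fixed step size, no averaging and no regularization, for a two-layer network of width $M$ in the neural tangent kernel (NTK) parametrization. With noisy labels the corresponding kernel method is inconsistent, because its error stays above a floor proportional to the step size. We prove that the network removes this floor by itself. After $T$ steps of size $\eta$ with noise variance $v$, its generalization error is of order $\eta v\exp(-\mu\eta^2vT/M)$, with an explicit constant $\mu>0$, and an ordinary differential equation determines this error up to a factor $1+O(\eta)$. In particular, for every smooth regression function and $M^{1/8}\le T=O(M\log\log M)$, the last iterate is consistent if and only if $T/M\to\infty$. Longer horizons are covered for analytic and polynomial targets. The results hold for a class of analytic activations that includes $\tanh$, and for any input density bounded below on the unit ball. Both layers are trained, the neurons travel a distance of order one, and the tangent kernel has no spectral gap that is uniform in the width.
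\end{abstract}

\section{Introduction}

Most neural networks are trained by stochastic gradient descent (SGD). Its plainest version draws one fresh sample per step, keeps the step size fixed, and returns the last iterate. Learning theory regards this version as unsuitable for noisy labels. In linear and kernel regression its iterates fluctuate forever, and the error stays above a \emph{noise floor} proportional to the step size and the noise variance \cite{DDB}. Consistency is obtained by letting the step size tend to zero or by averaging the iterates \cite{DB,GKKN,LiB,TY}.

The neural tangent kernel (NTK) \cite{JGH} carries this picture over to wide networks. Our starting point is the work of Cao, Guo and Shi \cite{CGS} on the last iterate of online SGD for two-layer networks. With decaying step sizes and a decaying penalty on the distance to the initialization, they obtain the rate $T^{-2r/(2r+1)}$ under a source condition of order $r\in(\frac12,1]$. Their algorithm is meant for streams of unknown length, but the guarantee requires a width $M\ge T^{3+1/(2r+1)}$. A network that runs on a stream keeps its width, and the number of samples eventually overtakes it. One would therefore like to know the error of the last iterate when $T$ is comparable to $M$ or larger.

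We determine this error for a constant step size $\eta$, and the answer contradicts the kernel prediction. If $v$ denotes the noise variance, then over a range of horizons in which $T/M$ may tend to infinity,
\[
\text{generalization error of the last iterate}\ \asymp\ \eta v\,\exp\Bigl(-\mu\,\frac{\eta^2vT}{M}\Bigr).
\]
The label noise slowly shrinks the weights of both layers while the network continues to fit the target. The tangent kernel shrinks with the weights, which acts on the predictions like an exponentially decaying step size.

\paragraph{Optimization of overparameterized neural networks.}
Convergence proofs for very wide networks show that the neurons hardly move, so that the network stays close to its linearization \cite{ALS,COB,JGH}. Xu and Zhu \cite{XZ} treat streaming data in this way. A comparison with the linearization at the initial point cannot prove consistency at a fixed step size, since the linearized model is itself inconsistent.

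\paragraph{Statistical learning under the NTK regime.}
Optimal kernel rates are known for averaged SGD \cite{NS}, for early-stopped gradient descent \cite{NM}, and for the last iterate with decaying steps \cite{CGS}. Zhou et al.\ \cite{Zhou} recently reached smooth deep networks. Their bound for SGD contains an additive term of order $\eta$, which they remove by choosing $\eta$ polynomially small in the sample size. In all these results the variance is controlled by the design of the algorithm.

\paragraph{Finite-width and noise-driven dynamics.}
The mechanism behind our theorem was discovered by Blanc et al.\ \cite{BGVV}: near a manifold of interpolating solutions, label noise makes SGD decrease the trace of the Hessian. Damian, Ma and Lee \cite{DML} proved convergence to approximate stationary points of a regularized loss, and Li, Wang and Arora \cite{LWA} identified the limiting flow as $\eta\to0$. These works concern a finite training set, and the limit in \cite{LWA} is taken for a fixed model whose Hessian is nondegenerate transversally to the manifold. Zhang et al.\ \cite{Zhang} showed that label noise shrinks the weights of two-layer linear networks. A different form of automatic step-size decay is produced by normalization layers \cite{ALL}. Mean-field limits \cite{MMN} also move the neurons, but their step size in function space vanishes from the start. To our knowledge, none of these approaches has given the population risk of a nonlinear network in nonparametric regression at a fixed step size beyond the kernel regime.

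\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{Consistency of plain online SGD.} With a sufficiently small step size that depends on neither $T$ nor $M$, the last iterate learns every smooth regression function. Within the range of horizons that we cover, this happens exactly when $M=o(T)$.
\item \textbf{The learning curve beyond the kernel regime.} We prove matching upper and lower bounds, with the exact exponential rate in $T/M$ and a relative error $O(\eta)$ that does not grow with $T/M$. We also locate every neuron.
\item \textbf{Averaging without a spectral gap.} We measure nonlinear errors in a norm adapted to the current tangent kernel. A sampling inequality shows that the higher derivatives of a neuron are of moderate size in this norm. This takes the place of a lower bound on the smallest eigenvalue.
\end{enumerate}

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:main} states and discusses the results. They are proved in Section~\ref{sec:proof}, using four lemmas established in Section~\ref{sec:app}.

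\section{Preliminary}\label{sec:prelim}

Let $\X$ be the closed unit ball of $\R^d$ and let $\rho$ be a probability measure on $\X\times\R$ with marginal $\rho_\X$. The regression function is $g_\rho(x)=\E[y\mid x]$. We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $\mathcal L^2_{\rho_\X}$, and $\|\cdot\|_\infty$ for the supremum norm on $\X$. The generalization error, or excess squared risk, of a predictor $g$ equals $\|g-g_\rho\|_\rho^2$.

\subsection{Two-layer Neural Networks}

Put $\bar x=(x,1)$ and $p=d+2$. A neuron has a parameter $\theta=(a,w)\in\R\times\R^{d+1}=\R^p$ and computes $\phi(\theta,x)=a\,\sigma(w^\top\bar x)$. Derivatives of $\phi$ are always taken in $\theta$. For even $M$ and $\Theta=(\theta_1,\dots,\theta_M)\in\R^{pM}$, the network is
\[
g_\Theta(x)=\frac1{\sqrt M}\sum_{r=1}^M\tau_r\,\phi(\theta_r,x),
\]
where $\tau_r=1$ for $r\le M/2$ and $\tau_r=-1$ otherwise. The signs could be absorbed into the output weights. We use a symmetric initialization: the vectors $\theta^{(0)}_r=\theta^{(0)}_{r+M/2}$, $r\le M/2$, are independent and uniform on $\Omega=[-1,1]^p$. Thus $g_{\Theta^{(0)}}=0$.

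\subsection{Online Stochastic Gradient Descent}

Given independent samples $(x_t,y_t)\sim\rho$, all parameters are updated by
\begin{equation}\label{eq:sgd}
\Theta^{(t+1)}=\Theta^{(t)}-\eta\,\bigl(g_{\Theta^{(t)}}(x_t)-y_t\bigr)\nabla_\Theta g_{\Theta^{(t)}}(x_t),\qquad t=0,1,\dots
\end{equation}
The estimator after $T$ steps is $g_{\Theta^{(T)}}$. We denote the label noise by $\xi_t=y_t-g_\rho(x_t)$. The algorithm adds no noise of its own.

\subsection{Neural Tangent Kernel}

The tangent features at $\Theta$ are $\varphi(x)=\nabla_\Theta g_\Theta(x)$, and the NTK is $\langle\varphi(x),\varphi(x')\rangle$. We associate with $\Theta$ the map $J:\R^{pM}\to\mathcal L^2_{\rho_\X}$, $(J\bc)(x)=\langle\bc,\varphi(x)\rangle$, and put
\[
H=J^*J,\qquad L=JJ^*,\qquad P=I-\eta H,\qquad \kappa^2=\sup_{x\in\X}\|\varphi(x)\|^2 .
\]
Here $L$ is the integral operator of the NTK. Its trace is a sum over neurons:
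\[
\Tr L=\Tr H=\frac1M\sum_{r=1}^M\psi(\theta_r),\qquad \psi(\theta)=\int_\X|\nabla\phi(\theta,x)|^2\,d\rho_\X(x).
\]
Let $\Phi_s$ be the flow on $\R^p$ defined by $\frac{d}{ds}\Phi_s=-\frac14\nabla\psi(\Phi_s)$, $\Phi_0=\mathrm{id}$. Finally, set
\[
\Psi(s)=2^{-p}\int_\Omega\psi(\Phi_s(\vartheta))\,d\vartheta,\qquad
\Sigma=\int_\X\bar x\bar x^\top d\rho_\X(x),\qquad
\mu=\sigma'(0)^2\lambda_{\min}(\Sigma).
\]

\section{Main Results and Discussion}\label{sec:main}

We need one assumption on the activation and one on the data.

\begin{assumption}\label{as:act}
The activation $\sigma$ is real analytic on $\R$, with $\sigma(0)=0$ and $\sigma'>0$. There is a constant $C_\sigma$ such that $|\sigma''|\le C_\sigma\sigma'$ and $|\sigma^{(j)}(0)|+|\sigma^{(j+1)}(0)|\ge C_\sigma^{-j-1}$ for all $j\ge0$.
\end{assumption}

This holds for $\tanh$ and $\arctan$, whose derivatives of odd order at $0$ are nonzero integers. It also holds for the centered sigmoid $\frac12\tanh(z/2)$, and for the smooth ReLU $\log\frac{1+e^z}2$, whose derivative is $\frac12+\frac12\tanh(z/2)$.

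\begin{assumption}\label{as:data}
The marginal $\rho_\X$ has a density bounded below by a positive constant on $\X$. Moreover $|y|\le1$, the function $g_\rho$ is continuous, and $\operatorname{Var}(y\mid x)=v>0$ does not depend on $x$.
\end{assumption}

In place of a source condition, we measure the regularity of the target by
\[
E_m=\min\{\|g_\rho-Q\|_\infty:\ Q\text{ is a polynomial of degree at most }m\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:act} and~\ref{as:data} there are constants $\eta_0,c_0,C_0>0$, depending only on $d$, $\sigma$ and $\rho_\X$, such that $C_0\eta_0\le\frac12$,
\begin{equation}\label{eq:Psi}
C_0^{-1}e^{-\mu s}\le\Psi(s)\le C_0e^{-\mu s}\qquad\text{for all }s\ge0,
\end{equation}
and the following holds. Let $0<\eta\le\eta_0$, $\log M\ge C_0/(\eta v)$ and $T\ge M^{1/8}$. Put $s=\eta^2vT/M$, let $m\ge0$ be an integer with $(m+1)(s+\log\log M)\le c_0\log M$, and define
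\[
\Delta=(e^s\log M)^{C_0}\,(E_m+M^{-1})^{c_0}.
\]
Then there is an event $\G$ of probability at least $1-\Delta$ such that
\begin{equation}\label{eq:risk}
\Bigl|\,\E\bigl[\|g_{\Theta^{(T)}}-g_\rho\|_\rho^2\,\mathbf 1_\G\bigr]-\frac{\eta v}2\Psi(s)\Bigr|
\le C_0\eta\cdot\frac{\eta v}2\Psi(s)+\Delta,
\end{equation}
and on $\G$,
\begin{equation}\label{eq:neurons}
\max_{r\le M}\bigl|\theta_r^{(T)}-\Phi_s(\theta_r^{(0)})\bigr|\le C_0\eta\,e^{-\mu s/2}+\Delta .
\end{equation}
\end{theorem}

\begin{remark}
Probability and expectation refer to the initialization and the samples together. We make no claim about the size of the error outside $\G$.
\end{remark}

For smooth targets the remainder $\Delta$ is negligible, and we obtain a sharp criterion for consistency. In both corollaries the assumptions of Theorem~\ref{thm:main} are in force and $\eta\in(0,\eta_0]$ is fixed.

\begin{corollary}\label{cor:iff}
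Let $g_\rho\in C^\infty(\X)$, and let $M\to\infty$ with $M^{1/8}\le T=O(M\log\log M)$. Then $\|g_{\Theta^{(T)}}-g_\rho\|_\rho\to0$ in probability if and only if $T/M\to\infty$.
\end{corollary}

\begin{corollary}\label{cor:rates}
Let $M$ be the smallest even integer with $M\ge\eta^2vT/s_T$. Then, as $T\to\infty$,
\[
\|g_{\Theta^{(T)}}-g_\rho\|_\rho^2=O_{\mathbb P}\bigl(e^{-\mu s_T}\bigr)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $g_\rho\in C^\infty(\X)$ and $s_T=A\log\log T$, with any $A>0$.
\item[(b)] $g_\rho$ is analytic near $\X$ and $s_T=c\sqrt{\log T}$, with $c>0$ small depending on $g_\rho$.
\item[(c)] $g_\rho$ is a polynomial of degree $m$ and $s_T=c\log T/(m+1)$, with $c>0$ small and independent of $g_\rho$.
\end{enumerate}
\end{corollary}

Case (b) contains every finite network with activation $\sigma$. It also contains the reproducing kernel Hilbert space of the limiting NTK, and hence all targets that satisfy a source condition of order $r\ge\frac12$. In case (c) the rate is polynomial in $T$.

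The closest statistical result is \cite{CGS}, and the closest dynamical result is \cite{LWA}. The main differences are the following.
\begin{itemize}
\item The network provably outperforms its own linearization. If the model linearized at $\Theta^{(0)}$ is trained with the same step size, its expected error is at least $\frac{\eta v}2\Psi(0)-o(1)$ as $M,T\to\infty$ in any way (see the end of Section~\ref{sec:proof}). Corollary~\ref{cor:iff} shows that the network shares this failure when $T=O(M)$ and escapes it when $T/M\to\infty$.
\item The analysis of \cite{CGS} uses two decaying schedules and a width exceeding $T^3$. Here there is no schedule, the width is $o(T)$, and the target need not belong to the kernel space.
\item The field $-\frac14\nabla\psi$ is the sharpness-reducing drift of \cite{BGVV,DML,LWA}. In \cite{LWA} it is projected onto a manifold of minimizers and the small parameter is $\eta$. Here the small parameter is $1/M$, and the flow acts on each neuron separately. The fit to the target imposes infinitely many constraints, and we must prove that it survives the drift.
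\end{itemize}

The rates in Corollary~\ref{cor:rates} are not minimax rates, and tuned schedules are faster for targets in the kernel space. Some restriction on $s$ is unavoidable. If all neurons have norm $O(e^{-\mu s/2})$ and $s$ is large, then $g_\Theta$ lies within $\sqrt M(Ce^{-\mu s/2})^{m+1}$ of a polynomial of degree $m$. For a target at $\mathcal L^2_{\rho_\X}$-distance at least $e^{-C(m+1)}$ from these polynomials, an error of order $e^{-\mu s}$ then forces $s=O(\sqrt{\log M})$, which is the range of case (b).

The shrinking of the weights also has a cost. By \eqref{eq:neurons} the tangent kernel at time $T$ is $O(e^{-\mu s}+\Delta^2)$, so the network responds more weakly to new data. This is a form of the loss of plasticity observed in \cite{Dohare}, against which a penalty like that of \cite{CGS} has been proposed \cite{KMV}. Our proof needs an initial distribution with full-dimensional support, whereas \cite{CGS} initializes on a sphere. That case, the ReLU activation, input-dependent noise variance, and longer horizons are not treated here.

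\section{Proof of Main Results}\label{sec:proof}

As in \cite{DML}, we divide time into windows and compare the network with a linear recursion in each of them. A typical window is slightly longer than $\sqrt M$. This is short enough for the tangent features to stay almost constant, and long enough for the first-order displacements of all windows to have a small sum. The second-order displacements accumulate and produce the flow $\Phi_s$.

\subsection{Error Decomposition}

\paragraph{Conventions.}
Constants $c,C,C_1,C_2$ depend only on $d,\sigma,\rho_\X$. We write $A\lesssim B$ if $A\le(e^s\log M)^CB$, and $\tO(B)$ for a quantity whose norm is $\lesssim B$. In particular $1/\eta$, $1/v$ and $T/M$ are $\lesssim1$. Put
\[
G=(E_m+M^{-1})^{-1/(100p)},\qquad\delta=G^{-1/4}.
\]
We take $c_0\le1/(400p)$ small, then $C_0$ large, and then $\eta_0$ small. If $\Delta\ge1$, the bounds \eqref{eq:risk} and \eqref{eq:neurons} hold with $\G=\emptyset$. Otherwise
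\[
(e^s\log M)^{4C_0}\le G\le M^{1/(100p)}\le M^{1/300},\qquad E_m\le G^{-300}.
\]
Hence the factors hidden in $\lesssim$ are smaller than each of the fixed positive powers of $G$ used below, and it suffices to prove the theorem with $\tO(\delta)$ in place of $\Delta$. Let $Q$ be a polynomial attaining $E_m$. Let $\B\subset\R^p$ and $C_1$ be the ball and the constant of Lemma~\ref{lem:flow}. We may assume that $\eta\le\frac16$, and that $\eta\kappa^2\le\frac12$ whenever all neurons lie in $\B$.

Let $\G_0$ be the event that every ball of radius $\varrho\in[\delta,1]$ centered in $\Omega$ contains at least $c\varrho^pM$ initial neurons, and that
\begin{equation}\label{eq:init}
\Bigl|\frac1M\sum_r\psi(\Phi_s(\theta_r^{(0)}))-\Psi(s)\Bigr|\le\delta .
\end{equation}
Chernoff's bound on a grid of mesh $c\delta$ and Hoeffding's inequality give $\mathbb P(\G_0)\ge1-1/M$. We work on $\G_0$ throughout.

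\paragraph{The tangent norm.}
Call $\Theta$ \emph{regular} if there are a $C^2$ map $X:\Omega\to\R^p$ and a number $D\in[2,C_1e^{C_1s}]$ such that
\begin{equation}\label{eq:dist}
X(0)=0,\qquad\|\nabla X\|,\ \|(\nabla X)^{-1}\|,\ \|\nabla^2X\|\le D\quad\text{on }\Omega,
\end{equation}
the $3\delta$-neighborhood $\N$ of $X(\Omega)$ lies in $\B$, and $\max_r|\theta_r-X(\theta_r^{(0)})|\le\delta$. For $F\in C(\X)$ define the norm
\[
\|F\|_\Theta=\min_{\bc\in\R^{pM}}\bigl\{\|\bc\|+M^2\|F-J\bc\|_\infty\bigr\}.
\]
If all neurons lie in $\B$, then for every signed measure $h$ on $\X$,
\begin{equation}\label{eq:dual}
\|F\|_\infty\le C\|F\|_\Theta,\qquad
\Bigl|\int F\,dh\Bigr|\le\|F\|_\Theta\Bigl(\Bigl\|\int\varphi\,dh\Bigr\|+M^{-2}\|h\|_{\rm TV}\Bigr).
\end{equation}
Lemma~\ref{lem:sampling} shows that every regular $\Theta$ satisfies
\begin{equation}\label{eq:key}
\|\partial^\alpha\phi(\theta,\cdot)\|_\Theta\lesssim1\quad(\theta\in\N,\ 1\le|\alpha|\le4),\qquad\|Q\|_\Theta\le M^{1/100}.
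\end{equation}

\paragraph{One window.}
Consider a window that starts from a parameter $\Theta$ and has a length $\ell$ determined by the past. We condition on the past and count time from the start of the window. The objects $\varphi,J,H,L,P,\kappa$ are those of $\Theta$, and $\varphi_t=\varphi(x_t)$. Let $\theta_{r,t}$ be neuron $r$ after $t$ steps, so that $\theta_{r,0}=\theta_r$. Let $R_t$ be the network function after $t$ steps minus $g_\rho$, and let $e_t=R_t(x_t)-\xi_t$. Define
\[
h_t=-\eta\sum_{j<t}e_j\boldsymbol\delta_{x_j},\qquad
U_t(\theta)=\int\phi(\theta,x)\,dh_t(x),\qquad
z_t=\int\varphi\,dh_t,
\]
where $\boldsymbol\delta_x$ is the unit mass at $x$. The $r$-th block of $z_t$ is $M^{-1/2}\tau_r\nabla U_t(\theta_r)$.

The \emph{reference SGD} of the window is
\[
\hat z_0=0,\qquad\hat z_{t+1}=\hat z_t-\eta\hat e_t\varphi_t,\qquad\hat e_t=(R_0+J\hat z_t)(x_t)-\xi_t.
\]
Its mean is $\bar z_t=-\eta\sum_{j<t}P^jJ^*R_0$, whose norm is nondecreasing and subadditive in $t$. Put
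\[
\bar R=R_0+J\bar z_\ell=(I-\eta L)^\ell R_0,\qquad V=1+\|\bar z_\ell\|,\qquad N_t=R_t-R_0-Jz_t .
\]
We arrive at the decomposition
\begin{equation}\label{eq:decomp}
R_t=\bar R+J(\hat z_t-\bar z_\ell)+\bigl[J(z_t-\hat z_t)+N_t\bigr].
\end{equation}
Borrowing the terminology of \cite{CGS}, we call the three terms the \textbf{approximation error}, the \textbf{reference SGD error} and the \textbf{dynamical error}.

Let $q$ be the orthogonal projection of $\Theta$ onto $\{\bc:\bc_r=-\bc_{r+M/2}\text{ for }r\le M/2\}$, so that $\|q\|^2=\frac12\sum_{r\le M/2}|\theta_r-\theta_{r+M/2}|^2$. The window is \emph{admissible} if $\Theta$ is regular and
\begin{equation}\label{eq:adm}
M^{1/8}\le\ell\le G\sqrt M,\qquad V\le3M^{1/16},\qquad\|\bar R\|_\rho^2+\frac{V^2}\ell\le\frac1G,\qquad\|q\|\le\frac{\sqrt M}{G^2}.
\end{equation}
In Propositions~\ref{pr:ref}--\ref{pr:pair} the window is admissible. We shall repeatedly use the linear recursion
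\begin{equation}\label{eq:lms}
u_{t+1}=u_t-\eta\epsilon_t\varphi_t,\qquad\epsilon_t=\langle u_t,\varphi_t\rangle+\nu_t,
\end{equation}
which is analyzed in Lemma~\ref{lem:lms}. Its solution with $u_0=0$ and $\nu_t=-\xi_t$ is denoted by $\zeta_t$, and $K_t=\E[\zeta_t\zeta_t^\top]$.

\subsection{Estimation of the Reference SGD Error}

\begin{proposition}\label{pr:ref}
We have $\|\bar R\|_\infty\lesssim G^{-1/2}$, $\sum_{t<\ell}\hat e_t^2\lesssim\ell$, and
\begin{equation}\label{eq:refend}
\E\|\bar R+J(\hat z_\ell-\bar z_\ell)-J\zeta_\ell\|_\rho^2\lesssim G^{-1}.
\end{equation}
Outside an event of probability $\tO(V^2/\ell)$,
\begin{equation}\label{eq:refgood}
\max_{t\le\ell}\|\hat z_t\|\lesssim V,\qquad\|\hat z_\ell-\bar z_\ell\|\lesssim1 .
\end{equation}
\end{proposition}

\begin{proof}
For $0\le t\le\ell$, the function $(I-\eta L)^t\bar R=R_0+J\bar z_{\ell+t}$ has $\mathcal L^2_{\rho_\X}$-norm at most $G^{-1/2}$. It is uniformly within $E_m$ of $g_\Theta-Q+J\bar z_{\ell+t}$, which is holomorphic and bounded by $M^C$ on a fixed complex neighborhood of $\X$. Lemma~\ref{lem:x}(a), with $n$ of order $\log M$, gives
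\begin{equation}\label{eq:supbar}
\|(I-\eta L)^t\bar R\|_\infty\lesssim G^{-1/2}.
\end{equation}
The sequence $\hat z_t-\bar z_\ell$ solves \eqref{eq:lms} with initial value $-\bar z_\ell$, $\nu_t=\bar R(x_t)-\xi_t$ and $\epsilon_t=\hat e_t$. So Lemma~\ref{lem:lms}(a) bounds $\sum\hat e_t^2$. By linearity,
\[
\hat z_t-\bar z_\ell=u_t+\chi_t+\zeta_t,
\]
where $u_t$ starts at $-\bar z_\ell$ and has $\nu_t=0$, while $\chi_t$ starts at $0$ and has $\nu_t=\bar R(x_t)$.

We have $\|u_t\|\le V$, and Lemma~\ref{lem:lms}(b) gives $\E\|Ju_\ell\|_\rho^2+\E\|u_\ell-\E u_\ell\|^2\lesssim V^2/\ell$. Next, $\E\chi_t=\bar z_{\ell+t}-\bar z_\ell$ has norm at most $V$, and $\bar R+J\E\chi_t=(I-\eta L)^t\bar R$. By \eqref{eq:supbar}, Lemma~\ref{lem:lms}(c) applies to $\chi_t$ with $\nu=\tO(G^{-1/2})$. This proves \eqref{eq:refend}. The same part of the lemma applies to $\zeta_t$ with $\nu=2$. Since $\hat z_\ell-\bar z_\ell$ has mean zero, \eqref{eq:refgood} follows from a union bound over $t$ and Chebyshev's inequality for $u_\ell-\E u_\ell$.
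\end{proof}

\subsection{Estimation of the Dynamical Error}

The second-order displacement of a neuron is described by the iterated sum
\[
A_t(\theta)=-\sum_{j<t}\nabla^2U_{j+1}(\theta)\,\nabla(U_{j+1}-U_j)(\theta).
\]
Expansions of this type are classical for systems driven by oscillating inputs \cite{SL}.

\begin{proposition}\label{pr:dyn}
On the event \eqref{eq:refgood} we have $\sum_{t<\ell}e_t^2\lesssim\ell$. Moreover, for all $t\le\ell$ and all $r$, we have $\|z_t\|+|\nabla U_t(\theta_r)|\lesssim V$, $|\theta_{r,t}-\theta_r|\le\delta$, and
\begin{gather}
\theta_{r,t}=\theta_r+\frac{\tau_r}{\sqrt M}\nabla U_t(\theta_r)+\frac1MA_t(\theta_r)+\tO\Bigl(\frac{G^2V^2}M\Bigr),\label{eq:expand}\\
\|z_t-\hat z_t\|+\|N_t\|_\Theta\lesssim\frac1G+\frac{\ell V}{G^2\sqrt M}\lesssim\frac VG.\label{eq:dyn}
\end{gather}
\end{proposition}

\begin{proof}
We argue by induction on $t$, with the hypothesis
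\begin{equation}\label{eq:hyp}
\max_{j\le t}\|z_j-\hat z_j\|\le V,\qquad\sum_{j<t}(e_j-\hat e_j)^2\le\ell,
\end{equation}
which is trivial for $t=0$. It implies $\sum_{j<t}e_j^2\lesssim\ell$, $\sum_{j<t}|e_j|\lesssim\ell$ and $\|z_j\|\lesssim V$ for $j\le t$. By \eqref{eq:dual} and \eqref{eq:key}, the derivatives of $U_j$ of orders one to four are $\tO(V)$ on $\N$.

The update \eqref{eq:sgd} reads $\theta_{r,i+1}-\theta_{r,i}=M^{-1/2}\tau_r\nabla(U_{i+1}-U_i)(\theta_{r,i})$, and this vector has norm at most $C|e_i|/\sqrt M$. Summation by parts gives, for $j\le t$,
\begin{equation}\label{eq:parts}
\theta_{r,j}-\theta_r=\frac{\tau_r}{\sqrt M}\nabla U_j(\theta_{r,j})-\frac{\tau_r}{\sqrt M}\sum_{i<j}\bigl[\nabla U_{i+1}(\theta_{r,i+1})-\nabla U_{i+1}(\theta_{r,i})\bigr].
\end{equation}
Put $\omega=GV/\sqrt M$. While the neuron stays within $2\delta$ of $\theta_r$, it is in $\N$, and the right side is $\tO(V/\sqrt M+\ell V/M)=\tO(\omega)$. Both this bound and the size $\tO(\sqrt{\ell/M})$ of a single step are smaller than $\delta$. Hence the neuron cannot leave that ball up to time $t$, and $|\theta_{r,j}-\theta_r|\lesssim\omega$.

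Now write each bracket in \eqref{eq:parts} as an average of $\nabla^2U_{i+1}$ applied to the step, and replace all arguments by $\theta_r$. The error is $\tO(\omega^2)$, which gives \eqref{eq:expand} up to time $t$.

Next expand each $\phi(\theta_{r,j},\cdot)$ to first order at $\theta_r$. By \eqref{eq:key} and \eqref{eq:expand},
\[
\|N_j-N_j'\|_\Theta\lesssim\sqrt M\omega^2,\qquad\text{where}\quad
N'_j=M^{-3/2}\sum_r\tau_r\langle\nabla\phi(\theta_r,\cdot),A_j(\theta_r)\rangle .
\]
The neurons $r$ and $r+M/2$ enter $N'_j$ with opposite signs, and the segment joining them lies in $\N$. Since $\|A_{j+1}-A_j\|_{C^1(\N)}\lesssim V|e_j|$, we obtain
\[
\sum_{j<t}\|N'_{j+1}-N'_j\|_\Theta\lesssim\frac{\ell V}{M^{3/2}}\sum_{r\le M/2}|\theta_r-\theta_{r+M/2}|\le\frac{\ell V\|q\|}M\le\frac{\ell V}{G^2\sqrt M}.
\]
Consequently there are vectors $\bc_0=0,\bc_1,\dots,\bc_t$ with
\[
\sum_{j<t}\|\bc_{j+1}-\bc_j\|\lesssim\frac{\ell V}{G^2\sqrt M},\qquad\|N_j-J\bc_j\|_\infty\lesssim\sqrt M\omega^2 .
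\]
Set $\bc_{t+1}=\bc_t$. Apart from the jumps $\bc_{j+1}-\bc_j$, the sequence $u_j=z_j-\hat z_j+\bc_j$ solves \eqref{eq:lms} with $u_0=0$, $\epsilon_j=e_j-\hat e_j$ and $\nu_j=(N_j-J\bc_j)(x_j)$. Lemma~\ref{lem:lms}(a) yields
\[
\|z_{t+1}-\hat z_{t+1}\|+\Bigl(\sum_{j\le t}(e_j-\hat e_j)^2\Bigr)^{1/2}\lesssim\frac{\ell V}{G^2\sqrt M}+\sqrt{\ell M}\,\omega^2 .
\]
The same bound holds for $\|N_t\|_\Theta$. By \eqref{eq:adm}, the last term is at most $9G^{5/2}M^{-1/8}\le1/G$. This gives \eqref{eq:dyn}, as well as \eqref{eq:hyp} for $t+1$.
\end{proof}

\subsection{Estimation of the Drift of the Neurons}

At a fixed step size the drift is not exactly $-\frac14\nabla\psi$. The next result shows that the correction is proportional to the size of the kernel, and depends only logarithmically on the distortion $D$.

\begin{proposition}\label{pr:drift}
There is a smooth vector field $W$, determined by $\Theta$, with $W(0)=0$ and $\|W\|_{C^2(\N)}\le C\eta\kappa^2\log D$, such that on \eqref{eq:refgood}, outside a further event of probability at most $M^{-3}$,
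\[
\Bigl\|A_\ell+\eta^2v\ell\Bigl(\frac14\nabla\psi+W\Bigr)\Bigr\|_{C^1(\N)}\lesssim\frac{\ell V^2}{\sqrt G}.
\]
\end{proposition}

\begin{proof}
For a sequence $z$ on a time interval, write $\mathsf A(z)=\sum_t(z_{t+1}-z_t)z_t^\top$. Divide the window into blocks of length $b=\lceil G\rceil$. An incomplete last block contributes only $\tO(bV^2)$ to $\mathsf A(z)$.

On each complete block, restart $\zeta$ from $0$. Then $u=z-\bar z_\ell-\zeta$ solves \eqref{eq:lms} with initial value $\tO(V)$ and $\nu_t=(\bar R+N_t)(x_t)=\tO(V/\sqrt G)$. By Lemma~\ref{lem:lms}(a), both $u_t$ and $\zeta_t$ are $\tO(V)$ on the block, and $\sum_t\|u_{t+1}-u_t\|\lesssim V\sqrt b$. On the block,
\[
\mathsf A(z)-\mathsf A(\zeta)=\sum_t(u_{t+1}-u_t)z_t^\top+\sum_t(\zeta_{t+1}-\zeta_t)(u_t+\bar z_\ell)^\top=\tO(V^2\sqrt b),
\]
where the second sum is estimated by summation by parts.

The matrices $\mathsf A(\zeta)$ of the different blocks are independent and identically distributed. By Lemma~\ref{lem:lms}(a), their Hilbert--Schmidt norms are $\tO(b^{3/2})$ almost surely. Their mean is $-\eta bH\bar K$, where $\bar K=b^{-1}\sum_{t<b}K_t$. By \eqref{eq:mart}, their sum is within $\tO(b\sqrt\ell)$ of its mean with probability at least $1-M^{-3}$. Thus on the whole window, in operator norm,
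\begin{equation}\label{eq:area}
\mathsf A(z)=-\eta\ell H\bar K+\tO(\ell V^2/\sqrt G).
\end{equation}

Let $S$ be multiplication by $\varphi(x)^\top\bar K\varphi(x)/v$. By \eqref{eq:covbounds} we have $\|K_t\|\le\eta v$, so $\|S\|\le\eta\kappa^2$. Summing \eqref{eq:cov} over $t<b$ gives
\[
H\bar K+\bar KH=\eta v\,J^*(I+S)J-K_b/(\eta b).
\]
Insert this into the identity
\[
\bar K=\int_0^be^{-\lambda H}(H\bar K+\bar KH)e^{-\lambda H}d\lambda+e^{-bH}\bar Ke^{-bH}.
\]
Since $\|He^{-\lambda H}\|\le C/(1+\lambda)$ and $\int_0^bH^2e^{-2\lambda H}d\lambda=\frac12H+O(1/b)$, we find for $\|\bc\|,\|\bc'\|\lesssim1$ that
\begin{equation}\label{eq:lyap}
\bc^\top H\bar K\bc'=\eta v\Bigl[\frac12\langle J\bc,J\bc'\rangle_\rho+\mathcal W(J\bc,J\bc')\Bigr]+\tO(1/b),
\end{equation}
where
\[
\mathcal W(F,F')=\int_0^b\langle Le^{-\lambda L}F,\,Se^{-\lambda L}F'\rangle_\rho\,d\lambda .
\]

The $i$-th component of $A_\ell$ is $\sum_l\mathcal B(\partial_{il}\phi,\partial_l\phi)$, where
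\[
\mathcal B(F,F')=-\sum_{t<\ell}\int F\,dh_{t+1}\int F'\,d(h_{t+1}-h_t).
\]
Summation by parts gives $\mathcal B(J\bc,J\bc')=\bc^\top(\mathsf A(z)-z_\ell z_\ell^\top)\bc'$. A function with $\|F\|_\Theta\lesssim1$ is uniformly within $\tO(M^{-2})$ of some $J\bc$ with $\|\bc\|\lesssim1$. Therefore \eqref{eq:area} and \eqref{eq:lyap} show that, simultaneously for all such $F$ and $F'$,
\[
\mathcal B(F,F')=-\eta^2v\ell\Bigl[\frac12\langle F,F'\rangle_\rho+\mathcal W(F,F')\Bigr]+\tO(\ell V^2/\sqrt G).
\]
Note that $\frac12\sum_l\langle\partial_{il}\phi,\partial_l\phi\rangle_\rho=\frac14\partial_i\psi$, and define $W_i=\sum_l\mathcal W(\partial_{il}\phi,\partial_l\phi)$. The $C^1$ estimate follows from \eqref{eq:key} and the product rule. Also $W(0)=0$, because $\nabla\phi(0,x)=0$.

To bound $W$, let $F,F'$ be derivatives of $\phi$ of orders one to four at a point of $\N$. Then $\|Le^{-\lambda L}F\|_\rho\le C/(1+\lambda)$ and $\|e^{-\lambda L}F'\|_\rho\le C$. For $1\le\lambda\le b$, apply Lemma~\ref{lem:sampling} with $n=4+\lceil\log_2\lambda\rceil$. Since $\|e^{-\lambda L}J\|\le\lambda^{-1/2}$, it gives $\|e^{-\lambda L}F'\|_\rho\le D^C\lambda^{-1/4}$. Splitting the integral at $\lambda=D^{4C}$ yields $|\mathcal W(F,F')|\le C\eta\kappa^2\log D$.
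\end{proof}

The following one-sided bound will keep the two neurons of each pair close together.

\begin{proposition}\label{pr:pair}
On \eqref{eq:refgood}, outside a further event of probability at most $M^{-3}$,
\[
\langle q,z_\ell\rangle\lesssim GV\sqrt\ell+\ell E_m+V\|q\|^2/\sqrt M .
\]
\end{proposition}

\begin{proof}
We have $\langle q,z_\ell\rangle=\int Jq\,dh_\ell$. Writing $r'=r+M/2$,
\[
Jq=\frac1{2\sqrt M}\sum_{r\le M/2}\langle\nabla\phi(\theta_r,\cdot)+\nabla\phi(\theta_{r'},\cdot),\,\theta_r-\theta_{r'}\rangle.
\]
Taylor's formula and \eqref{eq:key} give $\|Jq-g_\Theta\|_\Theta\lesssim\|q\|^2/\sqrt M$. Decompose
\[
Jq=(Jq-g_\Theta)+(Q-J\bar z_\ell)+(g_\rho-Q)+\bar R.
\]
By \eqref{eq:dual}, \eqref{eq:key} and Proposition~\ref{pr:dyn}, the integrals of the first three terms against $h_\ell$ are $\tO(V\|q\|^2/\sqrt M)$, $\tO(V\sqrt\ell)$ and $\tO(\ell E_m)$, respectively.

The integral of the last term is $-\eta\sum_te_t\bar R(x_t)$, and the conditional mean of $e_t\bar R(x_t)$ is $\langle R_t,\bar R\rangle_\rho$. Apply \eqref{eq:mart} to $e_t\bar R(x_t)\mathbf 1\{\|R_t\|_\infty\le GV\}$. On \eqref{eq:refgood} we have $\|R_t-\bar R\|_\Theta\lesssim V$, so all the indicators equal one. We may therefore pass to the conditional means at the cost $\tO(GV\sqrt\ell)$. Finally $\|J^*\bar R\|=\|P^\ell J^*R_0\|\le V/(\eta\ell)$, so \eqref{eq:dual} gives
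\[
-\langle R_t,\bar R\rangle_\rho\le|\langle R_t-\bar R,\bar R\rangle_\rho|\lesssim V^2/\ell .
\]
Summing over $t$ and using $V\le\sqrt\ell$ completes the proof.
\end{proof}

\subsection{Estimation of the Approximation Error}

The next estimate says that a large mean displacement in a window is paid for by a decrease of the approximation error. It does not require admissibility.

\begin{proposition}\label{pr:app}
Suppose that all neurons of $\Theta$ lie in $\B$, that $1\le\ell\le M$, and that $R_0=F+F'$ with $\|F\|_\rho\le1$. Then
\[
\|\bar R\|_\rho^2+\frac{V^2}\ell\le\|F\|_\rho^2+C\,\frac{1+\|F'\|_\Theta^2}{\eta\ell}.
\]
\end{proposition}

\begin{proof}
Let $\bc$ attain $\|F'\|_\Theta$ and put $F_1=R_0-J\bc$. Then $\|F_1\|_\rho^2\le\|F\|_\rho^2+CM^{-2}(1+\|F'\|_\Theta^2)$. Let $\Pi=(I-\eta L)^\ell$ and $\gamma=\|F_1\|_\rho^2-\|\Pi F_1\|_\rho^2$. For $0\le\eta\lambda\le1$, the number $\pi=(1-\eta\lambda)^\ell$ satisfies $1-\pi\le\eta\ell\lambda$ and $\eta\ell\lambda\pi^2\le1-\pi^2$. The spectral theorem gives
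\[
\|\bar z_\ell\|\le\sqrt{\eta\ell\gamma}+\|\bc\|,\qquad
\|J^*\Pi^2F_1\|^2\le\frac\gamma{\eta\ell},\qquad
\|\Pi J\bc\|_\rho^2\le\frac{\|\bc\|^2}{\eta\ell}.
\]
Since $\bar R=\Pi F_1+\Pi J\bc$, it follows that
\[
\|\bar R\|_\rho^2\le\|F_1\|_\rho^2-\frac\gamma2+\frac{3\|\bc\|^2}{\eta\ell},\qquad
\frac{V^2}\ell\le3\eta\gamma+\frac{3+3\|\bc\|^2}\ell .
\]
Adding these inequalities proves the claim, because $\eta\le\frac16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:iff} and~\ref{cor:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds \eqref{eq:Psi} are proved in Lemma~\ref{lem:flow}(a).

\medskip\noindent\textbf{Step 1: choice of the windows.}
Window $k$ starts at $t_k$ and has length $\ell_k=t_{k+1}-t_k$, where $t_0=0$. Its other objects also carry the index $k$. If $T-t_k\le4M^{1/8}$, it is the last window and $\ell_k=T-t_k$. Otherwise let
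\[
n_k=\lfloor\min\{G\sqrt M,(T-t_k)/2\}\rfloor.
\]
If $\|\bar z_\ell\|\ge M^{1/16}$ for some $\ell\le n_k$, let $\ell_k$ be the first such $\ell$ and call the window \emph{cut}. If not, let $\ell_k=n_k$.

Every uncut window, including the last one, satisfies $\ell_k\ge M^{1/8}$, and $\ell_k\ge\ell_{k-1}/3$ if $k\ge1$. There are at most $2T/(G\sqrt M)$ uncut windows of length $\lfloor G\sqrt M\rfloor$, and the lengths of the others decrease geometrically. Hence
\begin{equation}\label{eq:uncut}
\sum_{k\text{ uncut}}\frac1{\ell_k}\le\frac{CT}{G^2M}+CM^{-1/8}\lesssim G^{-2}.
\end{equation}
Call a window \emph{good} if it is admissible and none of the exceptional events of Propositions~\ref{pr:ref}--\ref{pr:pair} occurs. Put $s_k=\eta^2vt_k/M$, and define $X_k$ by \eqref{eq:euler} with the fields $W_j$ of Proposition~\ref{pr:drift}.

\medskip\noindent\textbf{Step 2: admissibility persists.}
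We prove the following by induction on $k$. If windows $0,\dots,k-1$ are good, then $\Theta^{(t_k)}$ is regular with $X=X_k$ and $D=C_1e^{C_1s_k}$. If moreover $t_k<T$, then window $k$ is admissible and
\begin{equation}\label{eq:budget}
\|\bar R_k\|_\rho^2+\sum_{j\le k}\frac{V_j^2}{\ell_j}\lesssim G^{-2},
\end{equation}
with a hidden factor independent of $k$.

From \eqref{eq:budget} for $k-1$, the bound $\ell_j\le G\sqrt M$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:sums}
\sum_{j<k}V_j\le\sum_{j<k}V_j^2\lesssim\frac{\sqrt M}G,\qquad
\sum_{j<k}\ell_jV_j^2\lesssim M,\qquad
\sum_{j<k}V_j\sqrt{\ell_j}\lesssim M^{3/4}.
\end{equation}
For $k=0$ these sums are empty, so the argument below includes the base case.

\emph{Regularity.} Lemma~\ref{lem:flow}(b) applies successively to $X_0,\dots,X_k$ with $\iota=C_2\eta$. Indeed, the time steps are at most $G/\sqrt M$. If the conclusion of the lemma holds for $X_j$, then in window $j$ we have $\kappa^2\le C\max_r|\theta_r|^2\le Ce^{-\mu s_j}$, and Proposition~\ref{pr:drift} gives
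\[
\|W_j\|_{C^2(\N)}\le C\eta(1+s_j)e^{-\mu s_j}\le C_2\eta e^{-3\mu s_j/4}.
\]
By \eqref{eq:expand} and Proposition~\ref{pr:drift}, window $j$ moves neuron $r$ by
\[
-(s_{j+1}-s_j)\Bigl(\frac14\nabla\psi+W_j\Bigr)(\theta_r^{(t_j)})
+\tO\Bigl(\frac{V_j}{\sqrt M}+\frac{G^2V_j^2}M+\frac{\ell_jV_j^2}{M\sqrt G}\Bigr).
\]
By \eqref{eq:sums}, the errors sum to $\tO(G^{-1/2})$. The field is $C$-Lipschitz on the ball of radius $\delta$ around $X_j(\theta_r^{(0)})$, and $e^{Cs}\lesssim1$. Gronwall's inequality gives $|\theta_r^{(t_k)}-X_k(\theta_r^{(0)})|\lesssim G^{-1/2}$, so this distance is at most $\delta$. Thus $\Theta^{(t_k)}$ is regular, and
\begin{equation}\label{eq:track}
\max_r|\theta_r^{(t_k)}-\Phi_{s_k}(\theta_r^{(0)})|\le C\eta e^{-\mu s_k/2}+\delta .
\end{equation}

\emph{The pairs.} Project \eqref{eq:expand} onto the subspace that defines $q$. The first two terms give a vector of squared norm at most $\|q\|^2+2\langle q,z_\ell\rangle+\|z_\ell\|^2$. The third gives a vector of norm at most $CM^{-1}\|A_\ell\|_{C^1(\N)}\|q\|$. Propositions~\ref{pr:drift} and~\ref{pr:pair} therefore yield
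\[
\|q_{j+1}\|\le(1+a_j)\bigl(\|q_j\|^2+b_j\bigr)^{1/2}+d_j,
\]
with nonnegative numbers
\[
a_j=C(s_{j+1}-s_j)+\tO\Bigl(\frac{V_j}{\sqrt M}+\frac{\ell_jV_j^2}{M\sqrt G}\Bigr),\quad
b_j\lesssim GV_j\sqrt{\ell_j}+\ell_jE_m,\quad
d_j\lesssim\frac{G^2V_j^2}{\sqrt M}.
\]
By \eqref{eq:sums}, $\sum a_j\le Cs+1$. Since $q_0=0$, iteration gives
\[
\|q_k\|\le e^{\sum a_j}\Bigl[\Bigl(\sum b_j\Bigr)^{1/2}+\sum d_j\Bigr]\lesssim(GM^{3/4}+ME_m)^{1/2}+G.
\]
Hence $\|q_k\|\le G^{-2}\sqrt M$.

\emph{The approximation error.} For $1\le j\le k$, the residual at time $t_j$ is $\bar R_{j-1}+F'$, where $\|F'\|_{\Theta^{(t_{j-1})}}\lesssim1+V_{j-1}/G$ by \eqref{eq:decomp}, \eqref{eq:refgood} and \eqref{eq:dyn}. The neurons of $\Theta^{(t_{j-1})}$ belong to the set $\N$ of the regular parameter $\Theta^{(t_j)}$. So \eqref{eq:key} and the Cauchy--Schwarz inequality give $\|J_{j-1}\bc\|_{\Theta^{(t_j)}}\lesssim\|\bc\|$, and the bound on $F'$ also holds in the norm of $\Theta^{(t_j)}$. At time $0$ the residual is $(Q-g_\rho)-Q$. Summing Proposition~\ref{pr:app} over the windows, we obtain
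\[
\|\bar R_k\|_\rho^2+\sum_{j\le k}\frac{V_j^2}{\ell_j}\lesssim E_m^2+\frac{M^{1/50}}{\ell_0}+\sum_{j=1}^k\frac{1+V_{j-1}^2/G^2}{\ell_j}.
\]
If window $j$ is cut, then $V_j\ge M^{1/16}$, and $V_j\ge V_{j-1}/3$ when $j\ge1$. Its term on the right is then at most $CG^{-2}V_j^2/\ell_j$. By Step 1 and \eqref{eq:uncut}, the terms of the uncut windows sum to $\tO\bigl(G^{-2}+G^{-2}\sum_{j<k}V_j^2/\ell_j\bigr)$. The multiples of $\sum V_j^2/\ell_j$ can be absorbed on the left, which proves \eqref{eq:budget}.

This gives the third condition in \eqref{eq:adm}, and so $\ell_k\ge GV_k^2\ge2$. A cut window therefore has $\ell_k\ge M^{1/8}$ and $\|\bar z_{\ell_k}\|\le\|\bar z_{\ell_k-1}\|+\|\bar z_1\|<2M^{1/16}$. The last window has $V_k\le\sqrt{\ell_k}\le2M^{1/16}$, and the remaining windows have $V_k\le1+M^{1/16}$. Thus window $k$ is admissible.

\medskip\noindent\textbf{Step 3: the last iterate.}
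Let $\G$ be the event that $\G_0$ holds and all windows are good. Given good predecessors, window $k$ fails with conditional probability $\tO(V_k^2/\ell_k)$. By \eqref{eq:budget}, these probabilities sum to $\tO(G^{-2})$ along every trajectory up to its first failure. Hence $\mathbb P(\G^c)\lesssim G^{-2}$, and \eqref{eq:neurons} follows from \eqref{eq:track}.

Now condition on a history in $\G_0$ in which all windows before the last are good. In the last window $\ell\le4M^{1/8}$, so \eqref{eq:dyn} bounds the dynamical error by $\tO(1/G)$. Together with \eqref{eq:decomp} and \eqref{eq:refend}, this gives
\begin{equation}\label{eq:last}
\E\bigl[\|R_\ell-J\zeta_\ell\|_\rho^2\mathbf 1_\G\bigr]\lesssim G^{-1}.
\end{equation}
Since $\E\|J\zeta_\ell\|_\rho^4\le C$ by Lemma~\ref{lem:lms}(d), it follows that
\[
\E\bigl[\|R_\ell\|_\rho^2\mathbf 1_\G\bigr]=\Tr(HK_\ell)+\tO(G^{-1/2}).
\]
By Lemma~\ref{lem:x}(b), $\Tr(HP^{2\ell})\le\sup_x\|P^\ell\varphi(x)\|^2\lesssim1/\ell$. Thus \eqref{eq:covbounds} gives
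\[
\Tr(HK_\ell)=(1+O(\eta))\frac{\eta v}2\Tr H+\tO(1/\ell).
\]
Finally $|\nabla\psi(\theta)|\le C|\theta|$ on $\B$, and the last window starts at a time with $s-s_k\le4M^{-7/8}$. So \eqref{eq:track}, \eqref{eq:init} and Lemma~\ref{lem:flow}(a) imply
\[
\Tr H=\Psi(s)+O(\eta e^{-\mu s}+\delta)=(1+O(\eta))\Psi(s)+O(\delta).
\]
Averaging over the history proves \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:iff} and~\ref{cor:rates}]
On a ball, $E_m$ decays faster than every power of $m$ if $g_\rho$ is $C^\infty$, and exponentially if $g_\rho$ is analytic near the ball \cite{BG}.

Let $g_\rho$ be smooth and $s=O(\log\log M)$, and take $m=\lfloor\sqrt{\log M}\rfloor$. Then $\Delta$ decays faster than every power of $\log M$, so $\Delta=o(e^{-\mu s})$. The same choice of $m$ gives $\Delta=o(e^{-\mu s})$ in case (b) when $c$ is small. In case (c) we take $m$ equal to the degree, so that $E_m=0$, and again $\Delta=o(e^{-\mu s})$ when $c$ is small. Theorem~\ref{thm:main} and Markov's inequality now give Corollary~\ref{cor:rates} and the sufficiency in Corollary~\ref{cor:iff}.

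If $T/M$ stays bounded along a subsequence, Step 3 shows that the conditional second moment of $\|J\zeta_\ell\|_\rho$ is bounded below there, while its fourth moment is bounded above. By the Paley--Zygmund inequality and \eqref{eq:last}, the error does not tend to zero in probability.
\end{proof}

For the model linearized at $\Theta^{(0)}$, the residual after $T$ steps is $J\zeta_T$ plus a function determined by the inputs and $\Theta^{(0)}$. Given these, $\zeta_T$ has mean zero, so the expected error is at least $\E\Tr(HK_T)$. By \eqref{eq:covbounds} and Lemma~\ref{lem:x}(b), this is at least $\frac{\eta v}2\Psi(0)-o(1)$ as $T\to\infty$, uniformly in $M$, as stated in Section~\ref{sec:main}.

\section{Appendix}\label{sec:app}

We use two published inequalities. The first is Markov's inequality on convex bodies \cite{Wil}: if a convex body $\mathcal K$ contains a ball of radius $\varrho$ and $\mathcal T$ is a polynomial of degree at most $n$, then
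\begin{equation}\label{eq:markov}
\max_{\mathcal K}|\nabla\mathcal T|\le2n^2\varrho^{-1}\max_{\mathcal K}|\mathcal T|.
\end{equation}
The second concerns a sequence $Y_j$ in a Hilbert space, adapted to a filtration $(\mathcal F_j)$, with $\sum_j\|Y_j\|^2\le B^2$ almost surely. Burkholder's square function inequality \cite{Bur} and the dual form of Doob's inequality \cite{Gar} give
\begin{equation}\label{eq:mart}
\Bigl(\E\Bigl\|\sum_j\bigl(Y_j-\E[Y_j\mid\mathcal F_{j-1}]\bigr)\Bigr\|^n\Bigr)^{1/n}\le Cn^2B,\qquad n\ge2.
\end{equation}
With $n=\lceil3\log M\rceil$, the sum is $\tO(B)$ with probability at least $1-M^{-3}$.

By Assumption~\ref{as:act}, $\phi$ and $\nabla\phi$ extend to bounded holomorphic functions on a fixed complex neighborhood of $\B\times\X$.

\medskip
The first lemma is the dual form of a sampling inequality. Its proof follows the local polynomial method of scattered data approximation \cite{RZ}.

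\begin{lemma}\label{lem:sampling}
Let $\Theta$ be regular, $\theta\in\N$, and $1\le|\alpha|\le n\le\lceil10\log M\rceil$. There is $\bc\in\R^{pM}$ with
\[
\|\bc\|\le(nD)^{C|\alpha|},\qquad\|\partial^\alpha\phi(\theta,\cdot)-J\bc\|_\infty\le(nD)^{C|\alpha|}2^{-n}.
\]
Moreover, \eqref{eq:key} holds if $c_0$ is small enough.
\end{lemma}

\begin{proof}
Write $\partial^\alpha=\partial^\beta\partial_i$. For a signed measure $h$ on $\X$, put $F=\int\partial_i\phi(\cdot,x)\,dh(x)$ and $z=\int\varphi\,dh$. Then $M^{-1}\sum_rF(\theta_r)^2\le\|z\|^2$.

Choose $\vartheta\in\Omega$ with $|\theta-X(\vartheta)|\le3\delta$. Let $\varrho=c(nD)^{-2}$ with $c$ small, and
\[
\mathcal K=X(\vartheta)+\varrho\,\nabla X(\vartheta)(\Omega-\vartheta).
\]
This convex body contains $X(\vartheta)$ and a ball of radius $\varrho/D$, and its diameter is at most $C\varrho D$. Let $\mathcal T$ be the Taylor polynomial of $F$ of degree $n$ at $X(\vartheta)$. By Cauchy's estimates,
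\[
|\partial^\gamma(F-\mathcal T)|\le(Cn)^{|\gamma|+1}2^{-n}\|h\|_{\rm TV},\qquad|\gamma|\le n,
\]
on a ball of fixed radius around $X(\vartheta)$. This ball contains all the points used below.

Put $B=\max_{\mathcal K}|\mathcal T|$ and $\Lambda=2n^2D/\varrho$. Iterating \eqref{eq:markov} gives $|\partial^\gamma\mathcal T|\le\Lambda^{|\gamma|}B$ on $\mathcal K$. By Taylor expansion, $|\partial^\gamma\mathcal T|\le3\Lambda^{|\gamma|}B$ within distance $1/(p\Lambda)$ of $\mathcal K$. Since $nD\lesssim1$, we have $\delta\le\varrho^2$, so this applies at $\theta$.

The maximum $B$ is attained at a point $\theta^*=X(\vartheta)+\nabla X(\vartheta)(\vartheta'-\vartheta)$, where $\vartheta'\in\Omega$ and $|\vartheta'-\vartheta|\le C\varrho$. On $\G_0$, at least $c\varrho^{2p}M$ neurons satisfy $|\theta_r^{(0)}-\vartheta'|\le\varrho^2$. For each of them, regularity gives $|\theta_r-\theta^*|\le CD\varrho^2$. As $\Lambda D\varrho^2=2n^2D^2\varrho$ is a small constant, it follows that $|\mathcal T(\theta_r)|\ge B/2$. Hence $B\le C\varrho^{-p}\|z\|+Cn2^{-n}\|h\|_{\rm TV}$, and therefore
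\[
\Bigl|\int\partial^\alpha\phi(\theta,x)\,dh(x)\Bigr|=|\partial^\beta F(\theta)|\le(nD)^{C|\alpha|}\bigl(\|z\|+2^{-n}\|h\|_{\rm TV}\bigr).
\]
The last bracket is the support function, evaluated at $h$, of the closed convex set
\[
\{J\bc+F':\ \|\bc\|\le1,\ \|F'\|_\infty\le2^{-n}\}\subset C(\X).
\]
The Hahn--Banach theorem gives the first assertion.

Taking $n=\lceil10\log M\rceil$ yields $\|\partial^\alpha\phi(\theta,\cdot)\|_\Theta\le(e^s\log M)^{C|\alpha|}$ for $1\le|\alpha|\le n$, which contains the first part of \eqref{eq:key}. For the second part, note that $0\in\N$ and
\[
\partial_a\partial_w^{(\beta,i)}\phi(0,x)=\sigma^{(|\beta|+i)}(0)\,x^\beta,\qquad\beta\in\mathbb N_0^d,\quad i\in\{0,1\}.
\]
Since $\|Q\|_\infty\le2$, the absolute values of the coefficients of $Q$ sum to at most $C^{m+1}$. Assumption~\ref{as:act} now gives $\|Q\|_\Theta\le(e^s\log M)^{C(m+1)}\le M^{Cc_0}$.
\end{proof}

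\begin{lemma}\label{lem:x}
Suppose that all neurons of $\Theta$ lie in $\B$.
\begin{enumerate}
\item[(a)] If $F:\X\to\R$ extends to a holomorphic function bounded by $B$ on the fixed complex neighborhood of $\X$, then $\|F\|_\infty\le Cn^d(\|F\|_\rho+2^{-n}B)$ for all $n\ge1$.
\item[(b)] For all $j\ge0$ and $x\in\X$,
\[
\|P^j\varphi(x)\|^2\le\frac{C\log^{2d}(2+\eta j)}{1+\eta j},\qquad
\|H^{1/2}P^j\varphi(x)\|^2\le\frac C{(1+\eta j)^{3/2}}.
\]
\item[(c)] All the vectors $\varphi(x)$, $x\in\X$, lie within $M^{-2}$ of a subspace of dimension at most $C\log^dM$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal K$ be the intersection of $\X$ with a ball of small fixed radius around a maximum point of $|F|$. On $\mathcal K$, the function $F$ is within $C2^{-n}B$ of its Taylor polynomial $\mathcal T$ of degree $n$. By \eqref{eq:markov}, $|\mathcal T|\ge\frac12\max_{\mathcal K}|\mathcal T|$ on a subset of $\mathcal K$ of volume at least $cn^{-2d}$. The lower bound on the density gives the claim.

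(b) For a unit vector $\bc$, the function $JP^j\bc$ is bounded by $C$ on the complex neighborhood, and $\|JP^j\bc\|_\rho^2\le\|H^{1/2}P^j\|^2\le C/(1+\eta j)$. Part (a) with $n=\lceil\log_2(2+\eta j)\rceil$ gives the first bound. The second follows by splitting $P^j$ into two nearly equal powers.

(c) Cover $\X$ by $C$ small balls. On each of them, expand the vector-valued function $\varphi$ to degree $C\log M$, and take the span of all the coefficients.
\end{proof}

Part (a) of the next lemma is the classical robustness inequality for the least mean squares filter \cite{HSK}.

\begin{lemma}\label{lem:lms}
Suppose that all neurons of $\Theta$ lie in $\B$, and let $u_t$ solve \eqref{eq:lms}. In (b) and (c), let $1\le t\le M$.
\begin{enumerate}
\item[(a)] For arbitrary $\nu_j$,
\[
\|u_t\|+\Bigl(\sum_{j<t}\epsilon_j^2\Bigr)^{1/2}\lesssim\|u_0\|+\Bigl(\sum_{j<t}\nu_j^2\Bigr)^{1/2}.
\]
If jumps are added to the iterates, the bound holds with the sum of their norms added on the right.
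\item[(b)] If $u_0$ is deterministic and $\nu_j=0$, then $\E\|Ju_t\|_\rho^2+\E\|u_t-\E u_t\|^2\lesssim\|u_0\|^2/t$.
\item[(c)] Suppose that $u_0=0$, that $\nu_j$ is a function of $(x_j,y_j)$, and that $|\langle\E u_j,\varphi_j\rangle+\nu_j|\le\nu$ for $j<t$. Then $u_t-\E u_t$ is $\tO(\nu)$, both in mean square and with probability at least $1-M^{-3}$.
\item[(d)] For all $t$ we have $\E\|J\zeta_t\|_\rho^4\le C$, and
\begin{gather}
K_{t+1}=K_t-\eta(HK_t+K_tH)+\eta^2\int(v+\varphi^\top K_t\varphi)\,\varphi\varphi^\top d\rho_\X,\label{eq:cov}\\
\frac{\eta v}2(I-P^{2t})\preceq K_t\preceq\frac{\eta v}{2-\eta\kappa^2}I.\label{eq:covbounds}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\eta\kappa^2\le\frac12$,
\[
\|u_{j+1}\|^2-\|u_j\|^2\le-2\eta\epsilon_j(\epsilon_j-\nu_j)+\frac\eta2\epsilon_j^2\le-\frac\eta2\epsilon_j^2+\eta\nu_j^2.
\]
Hence $\bigl(\|u_j\|^2+\frac\eta2\sum_{i<j}\epsilon_i^2+\eta\sum_{j\le i<t}\nu_i^2\bigr)^{1/2}$ is nonincreasing in $j$. A jump increases it by at most the norm of the jump.

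(b) We have $u_t=P^tu_0+\eta\sum_{j<t}P^{t-1-j}(Hu_j-\epsilon_j\varphi_j)$, and the summands are martingale differences. By Lemma~\ref{lem:x}(b), the numbers $\gamma_t=\E\|Ju_t\|_\rho^2=\E\epsilon_t^2$ satisfy
\[
\gamma_t\le\frac{C\|u_0\|^2}{1+\eta t}+C\eta^2\sum_{j<t}\frac{\gamma_j}{(1+\eta(t-1-j))^{3/2}}.
\]
Splitting the sum at $t/2$ shows that
\[
\eta\sum_{j<t}(1+\eta j)^{-1}(1+\eta(t-1-j))^{-3/2}\le\frac C{1+\eta t}.
\]
For $\eta\le\eta_0$, induction therefore gives $\gamma_t\le C\|u_0\|^2/(1+\eta t)$. The first bound of Lemma~\ref{lem:x}(b) then yields $\E\|u_t-\E u_t\|^2\lesssim\sum_{j<t}\gamma_j/(t-j)\lesssim\|u_0\|^2/t$.

(c) Let $\bar\epsilon_j=\langle\E u_j,\varphi_j\rangle+\nu_j$, and put $\Gamma_j=(I-\eta\varphi_{t-1}\varphi_{t-1}^\top)\cdots(I-\eta\varphi_j\varphi_j^\top)$, with $\Gamma_t=I$. Then
\[
u_t-\E u_t=-\eta\sum_{j<t}\Gamma_{j+1}\bigl(\bar\epsilon_j\varphi_j-\E[\bar\epsilon_j\varphi_j]\bigr).
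\]
As $\Gamma_{j+1}$ depends only on later samples, this sum has the form \eqref{eq:mart} in reversed time, with $Y_j=-\eta\bar\epsilon_j\Gamma_{j+1}\varphi_j$. Moreover,
\begin{equation}\label{eq:tele}
\eta\sum_{j<t}\Gamma_{j+1}\varphi_j\varphi_j^\top\Gamma_{j+1}^\top\preceq\sum_{j<t}(\Gamma_{j+1}\Gamma_{j+1}^\top-\Gamma_j\Gamma_j^\top)\preceq I.
\end{equation}
Each $\Gamma_{j+1}\varphi_j$ is a linear combination of $\varphi_j,\dots,\varphi_{t-1}$ with coefficients of absolute value at most one. It therefore lies within $1/M$ of the subspace in Lemma~\ref{lem:x}(c). Taking the trace of \eqref{eq:tele} over that subspace gives $\sum_j\|\Gamma_{j+1}\varphi_j\|^2\lesssim1$, and \eqref{eq:mart} applies.

(d) Let $Y_j$ be as in (c), for $u=\zeta$. By \eqref{eq:tele}, $\sum_j\|JY_j\|_\rho^2\le4\eta\Tr H\le C$, so \eqref{eq:mart} bounds the fourth moment. The noise is conditionally centered with variance $v$, and thus
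\[
K_{t+1}=\E\bigl[(I-\eta\varphi_t\varphi_t^\top)K_t(I-\eta\varphi_t\varphi_t^\top)\bigr]+\eta^2vH.
\]
This is \eqref{eq:cov}. The right side is monotone in $K_t$. For $K_t=\lambda I$ with $\lambda\ge0$, it is at most $\lambda I+\eta(\eta v-\lambda(2-\eta\kappa^2))H$, which gives the upper bound by induction. It is also at least $PK_tP+\eta^2vH$, so $K_t\succeq\eta^2vH\sum_{j<t}P^{2j}\succeq\frac{\eta v}2(I-P^{2t})$.
\end{proof}

\begin{lemma}\label{lem:flow}
There are a closed ball $\B\subset\R^p$ and constants $C_1\ge2$ and $\iota_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For $s\ge0$ we have $|\Phi_s|\le Ce^{-\mu s/2}$ on $\B$, and $ce^{-\mu s}\le\Psi(s)\le Ce^{-\mu s}$.
\item[(b)] Let $\iota\le\iota_0$ and $0=s_0<\dots<s_k\le s$, with $s_{j+1}-s_j\le\iota e^{-\mu s}$. Define maps on $\Omega$ by
\begin{equation}\label{eq:euler}
X_0=\mathrm{id},\qquad X_{j+1}=X_j-(s_{j+1}-s_j)\Bigl(\frac14\nabla\psi+W_j\Bigr)\circ X_j.
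\end{equation}
Suppose that, for $j<k$, the field $W_j$ is smooth, $W_j(0)=0$, and its derivatives of orders zero to two are bounded by $\iota e^{-3\mu s_j/4}$ on $X_j(\Omega)$. Then
\[
|X_k-\Phi_{s_k}|\le C_1\iota e^{-\mu s_k/2},\qquad|X_k|\le C_1e^{-\mu s_k/2}\qquad\text{on }\Omega.
\]
Moreover, the $1$-neighborhood of $X_k(\Omega)$ lies in $\B$, and $X_k$ satisfies \eqref{eq:dist} with $D=C_1e^{C_1s_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\[
\psi(a,w)=\int\sigma(w^\top\bar x)^2d\rho_\X+a^2\mathcal I(w),\qquad\mathcal I(w)=\int\sigma'(w^\top\bar x)^2|\bar x|^2d\rho_\X>0.
\]
Along the flow, $\frac d{ds}a^2=-a^2\mathcal I(w)$. Since $z\sigma(z)\sigma'(z)\ge0$ and $|\sigma''|\le C_\sigma\sigma'$, we also have $\frac d{ds}\sqrt{1+|w|^2}\le C_\sigma a^2\mathcal I(w)$. Thus $\sqrt{1+|w|^2}+C_\sigma a^2$ is nonincreasing, and bounded sets have bounded forward orbits. Let $\B$ be a ball centered at $0$ that contains the $2$-neighborhood of the forward orbit of $\Omega$.

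A critical point of $\psi$ has $a=0$. It also has $w=0$, since $\langle w,\nabla_w\psi(0,w)\rangle>0$ for $w\ne0$. Hence every trajectory tends to the origin. The matrix
\[
\tfrac14\nabla^2\psi(0)=\tfrac12\sigma'(0)^2\operatorname{diag}(\Tr\Sigma,\Sigma)
\]
has smallest eigenvalue $\mu/2>0$. By compactness, the convergence is uniform and exponential on $\B$, so $\int_0^\infty|\Phi_s|\,ds\le C$ there. On the forward orbit of $\B$ we have $\frac14\nabla^2\psi(\theta)\succeq(\mu/2-C|\theta|)I$. The variational equation then gives
\begin{equation}\label{eq:contract}
\|\nabla\Phi_s(\vartheta)\|\le Ce^{-\mu s/2},\qquad|\Phi_s(\vartheta)|\le C|\vartheta|e^{-\mu s/2}\qquad(\vartheta\in\B).
\end{equation}
Let $\mathbf e$ be a unit eigenvector for the eigenvalue $\mu/2$. Then
\[
\Bigl|\frac d{ds}\,e^{\mu s/2}\langle\mathbf e,\Phi_s(\vartheta)\rangle\Bigr|\le Ce^{\mu s/2}|\Phi_s(\vartheta)|^2\le C|\vartheta|^2e^{-\mu s/2}.
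\]
So $e^{\mu s/2}|\Phi_s(\vartheta)|\ge\langle\mathbf e,\vartheta\rangle-C|\vartheta|^2$, which exceeds a positive constant on a fixed ball inside $\Omega$. Since $c|\theta|^2\le\psi(\theta)\le C|\theta|^2$ on $\B$, both bounds on $\Psi$ follow.

(b) Suppose inductively that $|X_j-\Phi_{s_j}|\le1$ for $j<k$. For small $\iota_0$, the maps $X_{j+1}$ and $\Phi_{s_{j+1}-s_j}\circ X_j$ take values in $\B$, and they differ by at most $C\iota(s_{j+1}-s_j)e^{-3\mu s_j/4}$. Transporting these differences to time $s_k$ with \eqref{eq:contract}, we get
\[
|X_k-\Phi_{s_k}|\le C\iota\sum_{j<k}(s_{j+1}-s_j)\,e^{-\mu(s_k-s_{j+1})/2}e^{-3\mu s_j/4}\le C\iota e^{-\mu s_k/2}.
\]
This closes the induction and proves the two displayed bounds and the inclusion in $\B$. All the fields vanish at $0$, so $X_k(0)=0$. Their first two derivatives are bounded by $C$ on $X_j(\Omega)$. Differentiating \eqref{eq:euler} once and twice and applying Gronwall's inequality gives \eqref{eq:dist}.
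\end{proof}

\end{document}
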